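\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\overQ}{$\overline{\mbox{\rm Q}}$}
\newcommand{\QED}{\hfill QED\medskip}
\newcommand{\Proof}{\noindent Proof. }
\newcommand{\Exp}{\mathrm{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\fr}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Sharp Asymptotics of the Multiplier\\
for Rounding Down the Weights\\ of Weighted Simple Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the passage from real weights to integer weights in a weighted simple game with $n$ players, none of them null. Kawana and Matsui (2021) take a solution of the linear relaxation of the integer-weight problem, multiply it by a number $\lambda$, and round every weight down. They proved that some $\lambda\le(2-\sqrt2)n+\sqrt2-1$ preserves the game, and they asked whether such a multiplier can be found efficiently.

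We determine how far their bound can be lowered. In the worst case over all games and all solutions of the relaxation, the multiplier needed is
\[
 \frac n2+\frac{\ln n}{\pi^2}+O\big((\ln n)^{3/4}\big).
\]
The lower bound comes from apex games and holds whichever quota is used after rounding. For rational input, we find a multiplier within the upper bound in deterministic polynomial time.

We also show that optimizing the relaxation first does not change the leading term. For every large $n$, there is a game whose relaxation has a componentwise least solution that needs a multiplier of at least $n/2-O(\sqrt n\ln n)$, although the game has an integer-weight representation at most $3/2$ times that solution.
\end{abstract}

\section{Introduction}

Let $N$ be a set of $n\ge2$ players. A {\em simple game} on $N$ divides the subsets of $N$ into {\em winning} and {\em losing} coalitions. We require that $N$ wins, that $\emptyset$ loses, and that supersets of winning coalitions win. We also assume throughout that there are no null players: each player turns some losing coalition into a winning one by joining it. For $\vw\in\Real^N$, write $w(S)=\sum_{i\in S}w_i$. A pair $(q;\vw)$ {\em represents} the game if the winning coalitions are exactly those with $w(S)\ge q$. A game that has a representation is {\em weighted}, and a representation with integer entries is an {\em integer-weight representation}.

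Muroga~\cite{Muroga} bounded the integer weights needed by a weighted game in terms of determinants of 0--1 matrices. Kawana and Matsui~\cite{KM} refined these bounds and obtained a similar one for the trading transforms that certify non-weightedness. Lower bounds are known for both problems. H{\aa}stad~\cite{Hastad} and Alon and Vu~\cite{AV} showed that weights of size $n^{n/2}2^{-O(n)}$ can be necessary, and Han~\cite{Han} recently showed that the bound on trading transforms is tight up to a factor $e^{o(n)}$.

Our subject is a different result of~\cite{KM}, the rounding method. The integer-weight representations of a game are the integer solutions of the system
\[
\mbox{\overQ:}\qquad
\begin{array}{ll}
 w(S)\ge q & (S\mbox{ minimal winning}),\\
 w(S)\le q-1 & (S\mbox{ maximal losing}),\\
 q\ge1,\quad w_i\ge1 & (i\in N).
\end{array}
\]
A rational solution can be computed in polynomial time from the minimal winning coalitions~\cite{PS}, and relaxations of this kind are the usual starting point in the search for small integer weights~\cite{Kurz,FK}. Given a real solution $(q;\vw)$ of \overQ, we call a multiplier $\lambda>0$ {\em admissible} if the weights $\lfloor\lambda\vw\rfloor=(\lfloor\lambda w_i\rfloor)_{i\in N}$ represent the game with some quota. Define
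\[
 \Lambda_n=\sup\ \inf\{\lambda>0\mid\lambda\mbox{ is admissible}\},
\]
where the supremum is over all weighted games with $n$ players and all solutions of \overQ. Theorem~4.1 of~\cite{KM} gives
\[
 \Lambda_n\le(2-\sqrt2)n+\sqrt2-1\approx0.586\,n+0.414 .
\]
Its proof draws $\lambda$ uniformly from a short interval, and the concluding section of~\cite{KM} asks for an efficient algorithm that finds such a multiplier. We know of no earlier lower bound on $\Lambda_n$ and of no improvement of the upper bound.

In Section~\ref{upper}, we keep the averaging argument of~\cite{KM} but use a different distribution. This gives
$\Lambda_n\le n/2+(\ln n)/\pi^2+O((\ln n)^{2/3})$.
For rational input, we find such a multiplier in deterministic polynomial time, and we answer the algorithmic question of~\cite{KM}.

In Sections~\ref{sawtooth} and~\ref{apex}, we prove that neither of the two main terms can be improved. Thus
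\[
 \Lambda_n=\frac n2+\frac{\ln n}{\pi^2}+O\big((\ln n)^{3/4}\big).
\]
The main step is to construct a sum of sawtooth functions, all of period at most $1$, that stays above a prescribed line. Extremal problems for sawtooth functions were treated through linear programming duality by Esser, Tao, Totaro and Wang~\cite{ETTW}, for integer dilates and a different objective. We also start from duality. The constant $1/\pi^2$ then comes from the classical relation between the attenuation and the delay of a filter, which goes back to Bode~\cite{Bode}. Duality yields only fractional numbers of players. To obtain integers without losing the logarithmic term, we apply a form of Banaszczyk's vector balancing theorem~\cite{Ban,BDGL} twice.

In Section~\ref{least}, we consider optimal solutions of \overQ. For large $n$, we construct games for which \overQ\ has a componentwise least solution and every admissible multiplier for this solution is at least $n/2-O(\sqrt n\ln n)$. These games have integer-weight representations within a factor $3/2$ of the least solution. All our lower bounds concern the method of scaling and rounding down; they do not restrict other ways of finding integer weights.

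We write $\fr x=x-\lfloor x\rfloor$ and $\psi(x)=\fr x-1/2$, and we often use
\begin{equation}\label{onesided}
 \fr{x-h}\ge\fr x-h\qquad(h\ge0).
\end{equation}
All implied constants are absolute.

\section{Upper Bound on the Multiplier}\label{upper}

In this section, we fix a solution $(q;\vw)$ of \overQ. Following~\cite{KM}, put
\[
 g(\lambda)=\lambda-\sum_{i\in N}\fr{\lambda w_i}\qquad(\lambda\in\Real).
\]
Suppose that $g(\lambda)>0$. Then $\lambda>0$. Under the weights $\lfloor\lambda\vw\rfloor$, a losing coalition has weight at most $\lambda(q-1)$, and a winning coalition has weight greater than $\lambda q-\lambda$. Hence $\lambda$ is admissible, with quota $\lfloor\lambda(q-1)\rfloor+1$.

We shall average $g(\tau-X)$, where $X\ge0$ is a random variable that has a small mean and makes every $\fr{w_iX}$ almost uniform. We obtain $X$ from the following lemma, in which $\arctan s=\int_0^s(1+z^2)^{-1}\dd z$ for $\mathrm{Re}\,s>0$.

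\begin{lemma}\label{laplace}
For every $b>0$, the function
\[
 \Theta(s)=\frac{e^{-b\arctan s}}{s(1+s^2)}\qquad(\mathrm{Re}\,s>0)
\]
is the Laplace transform of a non-negative function on $[0,\infty)$.
\end{lemma}

\Proof
Define $y(t)=\sum_kc_kt^k$ by $c_0=0$, $c_1=1$ and $k(k+1)c_{k+1}=bc_k-c_{k-1}$. This entire function satisfies $ty''=(b-t)y$; it is a regular Coulomb wave function. We show that $I(t)=\int_0^ty$ is non-negative, by a monotonicity argument in the style of Sonin and Makai (see~\cite{Makai}).

On $(0,b]$, the function $y$ is positive and $y'$ is non-decreasing. Hence $I\ge0$ there, and
\begin{equation}\label{turning}
 y(b)^2/2=\int_0^byy'\le y'(b)I(b).
\end{equation}
For $t>b$, we have $y''=-hy$, where $h=1-b/t\in(0,1)$ and $h'>0$. Put
\[
 U=I+\frac{y'}h,\qquad V=\frac{\sqrt{y'^2+hy^2}}h>0 .
\]
Differentiation gives
\[
 U'=-\frac{h'y'}{h^2},\qquad
 V'=-\frac{h'}h\cdot\frac{V^2+(y'/h)^2}{2V}\le-\frac{h'|y'|}{h^2}.
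\]
Thus $U-V$ is non-decreasing. Its limit as $t\downarrow b$ is $I(b)-y(b)^2/(2y'(b))$, which is non-negative by~(\ref{turning}). Therefore $I\ge U-V\ge0$.

Since $V$ is non-increasing and $V^2\ge y^2+y'^2$, the functions $y,y',y''$ are bounded on $[0,\infty)$. The Laplace transform $Y$ of $y$ therefore exists for $\mathrm{Re}\,s>0$, and the differential equation becomes $((1+s^2)Y)'=-bY$. So the transform $Y(s)/s$ of $I$ is a constant multiple of $\Theta(s)$. The constant is positive because $I\ge0$ and $I\not\equiv0$.
\QED

\begin{lemma}\label{kernel}
There is a random variable $X\ge0$ with a density such that
\[
 \Exp X\le\frac{\ln n}{\pi^2}+O\big((\ln n)^{2/3}\big)
 \quad\mbox{and}\quad
 |\Exp e^{2\pi\ii\xi X}|\le\frac1{n\xi}\quad(\xi\ge1).
\]
\end{lemma}

\Proof
Let $\gamma=\min\{1/2,(\ln n)^{-1/3}\}$, $\sigma=\gamma^2$ and $b=(\ln n)/(\pi/2-\gamma)$. By Lemma~\ref{laplace}, there is a random variable $Z\ge0$ with a density such that $\Exp e^{-sZ}=\Theta(\sigma+s)/\Theta(\sigma)$. Its mean is
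\[
 \Exp Z=-\frac{\Theta'(\sigma)}{\Theta(\sigma)}
 =\frac{b+2\sigma}{1+\sigma^2}+\frac1\sigma\le b+1+\gamma^{-2}.
\]
Let $\omega\ge1+\gamma$. The identity $\arctan s=\pi/2-\arctan(1/s)$ shows that $\mathrm{Re}\arctan s\to\pi/2$ as $s\to\ii\omega$. On the segment from $\ii\omega$ to $\sigma+\ii\omega$, we have $|1+s^2|\ge\omega^2-1\ge2\gamma$. Hence $\mathrm{Re}\arctan(\sigma+\ii\omega)\ge\pi/2-\gamma/2$. As $\Theta(\sigma)\ge e^{-b\sigma}/(2\sigma)$, we obtain
\[
 |\Exp e^{-\ii\omega Z}|
 \le\frac{\sigma}{\gamma\omega}\,e^{-b(\pi/2-\gamma/2-\sigma)}
 \le\frac1{n\omega}.
\]
The variable $X=(1+\gamma)Z/(2\pi)$ has both required properties.
\QED

\begin{theorem}\label{upperthm}
For every solution $(q;\vw)$ of \overQ, there is a multiplier
\[
 1\le\lambda\le\frac n2+\frac{\ln n}{\pi^2}+O\big((\ln n)^{2/3}\big)
\]
such that $(\lfloor\lambda(q-1)\rfloor+1;\lfloor\lambda\vw\rfloor)$ is an integer-weight representation. If $\vw$ is rational, a rational $\lambda$ with these properties can be found deterministically in time polynomial in the bit length of $\vw$.
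\end{theorem}

\Proof
Take $X$ from Lemma~\ref{kernel}. The series $-\sum_{k\ge1}\sin(2\pi kx)/(\pi k)$ converges boundedly to $\psi(x)$ off the integers. Since $w_i\ge1$, every real $\tau$ satisfies
\[
 |\Exp\psi((\tau-X)w_i)|\le\sum_{k\ge1}\frac1{\pi k^2n}<\frac1n,
\]
and thus $\Exp g(\tau-X)\ge\tau-\Exp X-n/2-1$. Put
\[
 \bar g(\tau)=\int_{\tau-1}^\tau g(\lambda)\dd\lambda,\qquad
 \tau_0=\frac n2+\Exp X+\frac72 .
\]
Then $\Exp\bar g(\tau_0-X)\ge2$, so $\bar g\ge2$ at some point not exceeding $\tau_0$. This point is at least $2$, because $g(\lambda)\le\lambda$. The function $\bar g$ is Lipschitz with constant $n+1$. Hence the first positive multiple $\tau$ of $1/(n+1)$ with $\bar g(\tau)\ge1$ satisfies $\tau\le\tau_0$.

Bisect $[\tau-1,\tau]$ repeatedly, always keeping a half on which the mean of $g$ is at least $1$, until the length is less than $1/w(N)$. The last interval contains a point $\lambda'$ with $\lambda'\ge g(\lambda')\ge1$. By~(\ref{onesided}), its right endpoint $\lambda$ satisfies $g(\lambda)\ge g(\lambda')-(\lambda-\lambda')w(N)>0$, as required.

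The search for $\tau$ and the bisection use $O(n^2+\ln w(N))$ integrals of $g$. For rational input, each is computed exactly from
\[
 \int_0^\lambda\fr{uw_i}\dd u=\frac{\lfloor\lambda w_i\rfloor+\fr{\lambda w_i}^2}{2w_i}.
\]
The algorithm does not need to evaluate the distribution of $X$.
\QED

The question in~\cite{KM} refers to the particular interval with endpoints $(2-\sqrt2)n\pm(\sqrt2-1)$, on which the mean of $g$ is shown there to be non-negative. Bisection also answers the question in this form. Compute in $\mathbb{Q}(\sqrt2)$ and keep a half with non-negative mean, until the length is less than the reciprocal of the product of the numerators of the $w_i$. At most one jump of $g$ remains. Since $g$ is right-continuous and strictly decreasing between jumps, it is positive at the left endpoint or at that jump.

\section{Sums of Sawtooth Functions}\label{sawtooth}

This section contains the analytic part of the lower bound. A {\em sawtooth sum of size $m$} is a function
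\[
 F(t)=\sum_{i=1}^m\psi(\theta_i-v_it),
\]
with real phases $\theta_i$ and frequencies $v_i\ge1$; terms may be repeated. In Section~\ref{apex}, each term becomes a player. Throughout this section, $L$ is a sufficiently large real number and $\delta=L^{-1/4}$.

\begin{theorem}\label{sawthm}
There is an absolute constant $C$ such that, for all large $L$, some sawtooth sum $F$ of size at most $L^Ce^L$ satisfies
\[
 F(t)\ge\frac L{\pi^2}-4L^{3/4}-(1-\delta)t\qquad(t\ge0).
\]
\end{theorem}

We first solve the problem with real multiplicities. When we round them, our bound on the error is larger than the gain $L/\pi^2$. However, the local averages of the error can be kept small, and we then cancel the oscillating remainder by a second sawtooth sum.

\begin{lemma}\label{fractional}
Let $c=(1-\delta)L/\pi^2$. For every finite set $\Gamma\subseteq[0,\infty)$, there are finitely many $\alpha_i\ge0$, $v_i\in[1,1/\delta]$ and $\theta_i\in\Real$ such that
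\[
 \sum_i\alpha_i\le2Le^L\quad\mbox{and}\quad
 \sum_i\alpha_i\psi(\theta_i-v_it)\ge c-t\quad(t\in\Gamma).
\]
\end{lemma}

\Proof
The combinations in question form a convex subset of $\Real^\Gamma$ containing $0$. Suppose that it is disjoint from $\{f\mid f(t)\ge c-t\ (t\in\Gamma)\}$. A separating functional is non-negative, so after normalization it is the distribution of a random variable $X\in\Gamma$. Every combination has expectation at most $c-\Exp X$. Therefore $\Exp X\le c$, and
\[
 \Exp\psi(\theta-vX)\le c/(2Le^L)\qquad(\theta\in\Real,\ 1\le v\le1/\delta).
\]
As a function of $\theta\in[0,1]$, the left side has mean zero, so its absolute value has integral at most $c/(Le^L)$. Its first Fourier coefficient has modulus $|\Exp e^{2\pi\ii vX}|/(2\pi)$. Thus the entire function $G(s)=\Exp e^{-sX}$ satisfies
\[
 |G(\ii\omega)|\le\varepsilon:=(2/\pi)e^{-L}\qquad(2\pi\le|\omega|\le2\pi/\delta).
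\]
Also $|G(s)|\le1$ for $\mathrm{Re}\,s\ge0$. For $\sigma>0$, Jensen's inequality and the Poisson inequality for bounded holomorphic functions~\cite{Garnett} give
\[
 -\sigma c\le\ln G(\sigma)
 \le\frac1\pi\int_{-\infty}^\infty\frac{\sigma\ln|G(\ii\omega)|}{\sigma^2+\omega^2}\dd\omega
 \le\frac{2\ln\varepsilon}\pi\int_{2\pi}^{2\pi/\delta}\frac{\sigma\dd\omega}{\sigma^2+\omega^2}.
\]
Dividing by $\sigma$ and letting $\sigma\to0$, we get $c\ge(1-\delta)\ln(1/\varepsilon)/\pi^2>c$, a contradiction.
\QED

Our tool for rounding multiplicities is a theorem of Bansal, Dadush, Garg and Lovett~\cite[Theorem~1.3 in the arXiv version]{BDGL}. For vectors $a_i$ of Euclidean norm at most $1$ and numbers $x_i^0\in[-1,1]$, it provides random signs $x_i$ such that $Y=\sum_i(x_i-x_i^0)a_i$ satisfies $\Exp e^{u^\top Y}\le e^{20\|u\|_2^2}$ for every vector $u$. Taking $x_i^0=2\fr{\alpha_i}-1$, rescaling, and applying the exponential Markov inequality gives the following form.

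\begin{lemma}\label{GS}
Let $M$ be a real matrix whose columns have Euclidean norm at most $\rho$, and let $\alpha$ be a real vector. There is a random vector $z$ with $z_i\in\{\lfloor\alpha_i\rfloor,\lfloor\alpha_i\rfloor+1\}$ such that every coordinate $Y$ of $M(z-\alpha)$ satisfies
\[
 \Pr[\,|Y|>u\,]\le2\exp\big(-u^2/(20\rho^2)\big)\qquad(u>0).
\]
\end{lemma}

\noindent
We call $Y$ the {\em error} of the corresponding row of $M$.

The next lemma turns many periodic integer sequences into one sawtooth sum, with a loss that does not depend on their number.

\begin{lemma}\label{realize}
Let $J$ and $D'$ be positive integers. For $0\le j<J$, let $f_j:\Int\to\{0,1,\ldots,J\}$ have period $P_j\le D'$ and mean $\bar f_j$. Then there is a sawtooth sum $F$ of size at most $J^4D'$ such that
\[
 F(t)\ge\sum_j\big(f_j(\lfloor D't\rfloor)-\bar f_j\big)-2\qquad(t\in\Real).
\]
\end{lemma}

\Proof
Put $R=J^3$, $h=R+J$ and $\tau=D'Rt$. For each $j$ and each residue $y$ modulo $P_jR$, take the term
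\[
 \psi\Big(\frac{s-\tau}{P_jR}\Big),\qquad s=y+\frac jJ .
\]
Its frequency is $D'/P_j\ge1$. By Hermite's identity $\sum_{y=0}^{k-1}\psi((y+u)/k)=\psi(u)$, the terms with index $j$ add up to $\psi(j/J-\tau)$. By the same identity, all terms add up to $\psi(-J\tau)\ge-1/2$.

For each $j$ and $0\le x<P_j$, select the terms with $y=(x+1)R+i$, where $0\le i<f_j(x)$. No term is selected twice, since $J\le R$. In each selected term, replace $s$ by $s-h$. This changes the term by
\[
 \#\{k\in\Int\mid s-h<\tau+kP_jR\le s\}-\frac h{P_jR}.
\]
The interval $(s-h,s]$ contains $[xR,(x+1)R)$, so the count is at least $1$ when $\lfloor D't\rfloor\equiv x\pmod{P_j}$. There are $P_j\bar f_j$ selected terms with index $j$, and their total change is at least $f_j(\lfloor D't\rfloor)-\bar f_j(1+J/R)$. As $\sum_j\bar f_jJ/R\le1$, the lemma follows.
\QED

We now fix the remaining parameters. Let $T=\lceil L^{14}\rceil$, and choose powers of two $K=2^\kappa$ and $D=2^d$ with
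\[
 T^6\le K<2T^6,\qquad L^2e^L\le D<2L^2e^L .
\]
An {\em $h$-interval} is an interval $[xh,(x+1)h)$ with $x\in\Int$. We measure errors against $\Delta(t)=(L+t)^{3/4}$, which satisfies
\begin{equation}\label{Delta}
 \Delta(t)\le L^{3/4}+\delta t\quad(t\ge0),\qquad
 \sum_{k\ge0}\Delta(k)^{-2}=O(L^{-1/2}).
\end{equation}

\begin{lemma}\label{correct}
Let $r:\Real\to[-T,T]$ vanish outside $[0,T)$, be constant on every $(1/D)$-interval, and have integral zero on every $(1/K)$-interval. Then there is a sawtooth sum $F_2$ of size at most $L^{O(1)}e^L$ such that
\[
 F_2(t)\ge r(t)-2\Delta(t)-4\qquad(t\ge0).
\]
\end{lemma}

\Proof
Put $D'=DK$ and $J=T^5$. First, we approximate $r$ by an average of $J$ periodic functions. Let $p=P/D'$, where $P$ is a uniformly random integer in $(D'/2,D']$, and define
\[
 r_p(t)=\sum_{k\in\Int}r(t+kp).
\]
This function has period $p$ and mean zero, is constant on $(1/D')$-intervals, and satisfies $|r_p|\le2T^2$.

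Fix $t\in[0,T^3)$ and $k\ne0$. The $DK/2$ possible points $t+kp$ form an arithmetic progression with difference $|k|/D'$. A $(1/D)$-interval lying between the two extreme points contains $K/|k|$ of the points, up to an error of at most $1$. Since $r$ has integral zero on $(1/K)$-intervals, each $(1/K)$-interval lying between the extreme points contributes at most $TD/K$ in absolute value to $\sum_pr(t+kp)$. Only $TK$ such intervals can contribute. At most two further $(1/K)$-intervals meet the progression, each in at most $D$ points. Hence
\[
 |\Exp\,r(t+kp)|\le\frac{T^2D+2TD}{DK/2}\le4T^{-4}.
\]
Only $|k|<2T^3$ can contribute to $r_p(t)$, so $|\Exp\,r_p(t)-r(t)|\le16/T\le1$.

Choose $p_j=P_j/D'$ independently for $1\le j\le J$, and put $\tilde r=J^{-1}\sum_jr_{p_j}$. By Hoeffding's inequality, $\tilde r(t)<r(t)-2$ has probability at most $e^{-T/8}$. The range $[0,T^3)$ consists of only $e^{O(L)}$ intervals of length $1/D'$, so some choice gives $\tilde r\ge r-2$ on this range. For $t\ge T^3$, we have $r(t)=0$ and $|\tilde r(t)|\le2T^2\le\Delta(t)$. Thus
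\begin{equation}\label{rtilde}
 \tilde r(t)\ge r(t)-\Delta(t)\qquad(t\ge0).
\end{equation}

Next, we make the periodic functions integer-valued. For $1\le j\le J$ and $0\le y<P_j$, let $\alpha_{jy}=1+r_{p_j}(y/D')/J\in(0,2)$. Form a matrix with columns $(j,y)$ and one row for each integer $0\le x<J^2D'$. Its entry is $1/\Delta(x/D')$ if $x\equiv y\pmod{P_j}$, and $0$ otherwise. Append a last row with entries $1/P_j$. A residue class modulo $P_j$ contains at most two of any $D'$ consecutive integers. By~(\ref{Delta}), the squared column norms are therefore $O(L^{-1/2})$.

Apply Lemma~\ref{GS}, and call a row {\em bad} if its error exceeds $1$ in absolute value. Each row is bad with probability at most $2e^{-\Omega(\sqrt L)}=o(J^{-3})$. So there is an outcome $z$ in which the last row is not bad and at most $D'/J$ rows are bad.

For $1\le j\le J$, define $f_j(x)=z_{j,\,x\bmod P_j}\in\{0,1,2\}$. The last row gives $\sum_{j=1}^J\bar f_j\le J+1$. The difference
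\[
 \beta(x)=\sum_{j=1}^Jf_j(x)-J-\tilde r(x/D')
\]
always satisfies $|\beta(x)|\le J$. For $x\ge0$, it satisfies $|\beta(x)|\le\Delta(x/D')$ unless $x$ is a bad row; for $x\ge J^2D'$ this follows from $\Delta(J^2)\ge J$. Let $f_0(x)=J$ if $x$ is congruent to a bad row modulo $D'$, and $f_0(x)=0$ otherwise. Then $\bar f_0\le1$, and
\[
 \sum_{j=0}^J\big(f_j(x)-\bar f_j\big)\ge\tilde r(x/D')-\Delta(x/D')-2\qquad(x\ge0).
\]
Now apply Lemma~\ref{realize}, with $J+1$ in place of $J$, and use~(\ref{rtilde}). The size of the resulting sum is at most $(J+1)^4DK\le L^{O(1)}e^L$.
\QED

\noindent
Proof of Theorem~\ref{sawthm}.
Let $\Gamma$ be the set of multiples of $1/D$ in $[0,\lceil e^{2L}\rceil)$. Apply Lemma~\ref{fractional} and multiply the coefficients by $1-4\delta$. With $\phi_i(t)=\psi(\theta_i-v_it)$, we obtain
\[
 \Phi(t)=\sum_i\alpha_i\phi_i(t)\ge(1-4\delta)(c-t)\qquad(t\in\Gamma).
\]

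For $0\le\ell\le d$, a {\em cell of level $\ell$} is a nonempty intersection of $\Gamma$ with a $2^{-\ell}$-interval. For a function $f$ on $\Gamma$, let $A_\ell f$ be obtained by averaging $f$ over each cell of level $\ell$. We use the Haar decomposition
\[
 f=\sum_{\ell=0}^dH_\ell f,\qquad H_0=A_0,\quad H_\ell=A_\ell-A_{\ell-1}.
\]
On a cell of level $\ell\ge1$, the function $H_\ell\phi_i$ is constant. Its absolute value is at most the oscillation of $\phi_i$ on the parent cell, which is at most $1$. The variation of $\phi_i$ on $[k,k+1)$ is at most $3/\delta$. Hence the squares of these constants, over the cells of level $\ell$ in $[k,k+1)$, add up to at most $6/\delta$. The same bound holds trivially for $\ell=0$.

Form a matrix with one row for each level $\ell$ and each cell of that level. If the cell lies in $[k,k+1)$, where $k\in\Int$, its entry in column $i$ is the value of $H_\ell\phi_i$ on the cell divided by $(\ell+1)\Delta(k)$. Append a last row with all entries $\sqrt\delta$. By~(\ref{Delta}), the squared column norms are $O(\delta^{-1}L^{-1/2}+\delta)=O(L^{-1/4})$.

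There are $e^{O(L)}$ rows. Only $L^{O(1)}$ of them have $\ell\le\kappa$ and $k<T$, and $\kappa=O(\ln L)$. By Lemma~\ref{GS} and a union bound, there is a non-negative integer vector $z$ for which
\begin{itemize}
\item every row has error at most $\sqrt L$ in absolute value, and
\item every row with $\ell\le\kappa$ and $k<T$ has error at most $(\kappa+1)^{-2}$ in absolute value.
\end{itemize}
Put $F_1=\sum_iz_i\phi_i$ and $\eta=F_1-\Phi$. The last row shows that $F_1$ has size at most $3Le^L$, so its frequencies add up to at most $D$. Summing over the levels, we find for $t\in\Gamma$ that
\[
 |\eta(t)|\le(d+1)^2\sqrt L\,\Delta(t)\le L^3\Delta(t),
 \qquad
 |A_\kappa\eta(t)|\le\Delta(t)\quad\mbox{if }t<T .
\]
Moreover, $L^3\Delta(t)\le\delta t$ for $t\ge T$.

Write $t'=\lfloor Dt\rfloor/D$. Define $r(t)=A_\kappa\eta(t')-\eta(t')$ for $0\le t<T$, and $r(t)=0$ elsewhere. Then $|r|\le2L^3\Delta(T)\le T$, and $r$ satisfies the assumptions of Lemma~\ref{correct}. Take $F_2$ from that lemma and put $F=F_1+F_2$. Its size is at most $L^Ce^L$ for an absolute constant $C$.

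Let $0\le t<\lceil e^{2L}\rceil$. Inequality~(\ref{onesided}) gives $F_1(t)\ge F_1(t')-1$. In both cases $t<T$ and $t\ge T$, we have $\eta(t')+r(t)\ge-L^{3/4}-\delta t$. Consequently,
\begin{align*}
 F(t)&\ge\Phi(t')+\eta(t')+r(t)-2\Delta(t)-5\\
 &\ge(1-4\delta)(c-t)-3(L^{3/4}+\delta t)-5\\
 &\ge L/\pi^2-4L^{3/4}-(1-\delta)t .
\end{align*}
For $t\ge e^{2L}$, the trivial bound $F\ge-L^Ce^L/2$ suffices.
\QED

\section{Lower Bound for Apex Games}\label{apex}

In this section, we turn Theorem~\ref{sawthm} into a solution of \overQ. The following observation removes the freedom in the choice of the quota.

\begin{lemma}\label{necessary}
Let $(q;\vw)$ be a solution of \overQ. Suppose that $w(S)=q$ for a coalition $S$ and that $w_o=q-1$ for a player $o$. Then every admissible $\lambda$ satisfies $\sum_{i\in S}\fr{\lambda w_i}<\lambda$.
\end{lemma}

\Proof
The coalition $S$ wins and $\{o\}$ loses. Hence
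$\sum_{i\in S}\lfloor\lambda w_i\rfloor\ge\lfloor\lambda(q-1)\rfloor+1>\lambda w(S)-\lambda$.
\QED

The {\em apex game} has an apex player $o$ and a set $S$ of $n-1\ge2$ minor players. Its minimal winning coalitions are $S$ and the pairs $\{o,i\}$ with $i\in S$. Arbitrary weights $w_i\ge1$ $(i\in S)$ extend to a solution of \overQ\ by $q=w(S)$ and $w_o=q-1$. Our task is therefore to choose $n-1$ weights for which $\sum_i\fr{\lambda w_i}\ge\lambda$ holds on an interval $(0,\lambda_0]$ that is as long as possible. Theorem~\ref{sawthm} will deal with multipliers near $\lambda_0$, and the next lemma with the others.

\begin{lemma}\label{background}
Let $k\ge2$ be an integer.
\begin{description}
\item[(a)] The weights $w_i=1+i/\binom k2$ $(0\le i<k)$ satisfy $\sum_i\fr{\lambda w_i}\ge\lambda$ for $0<\lambda\le(k-1)/2$.
\item[(b)] There are $u_1,\ldots,u_k\in[0,2]$ such that, for every real $\theta$,
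\[
 \sum_{i=1}^k\fr{\theta+xu_i}\ge
 \begin{cases}
  \frac23kx-4&(0<x\le1/2),\\[2pt]
  \frac12k-\frac23k(1-x)^2-4&(1/2\le x\le1).
 \end{cases}
\]
\end{description}
\end{lemma}

\noindent
Proof of (a).
The numbers $\lambda w_i$ form an arithmetic progression with difference $h=\lambda/\binom k2\le1/k$. Their fractional parts thus differ pairwise by at least $h$, and they add up to at least $0+h+\cdots+(k-1)h=\lambda$.

\smallskip\noindent
Proof of (b).
Let $U$ be the sum of two independent uniform variables on $[0,1]$, let $u(s)$ be its quantile function, and put $u_i=u((i-1/2)/k)$. On $[0,1]$, the function $\fr{\theta+xu(s)}$ is the difference of two non-decreasing functions, each increasing by at most $2$. Hence
\[
 \sum_i\fr{\theta+xu_i}\ge k\,\Exp\fr{\theta+xU}-4 .
\]
If $x\le1/2$, the density of $\fr{\theta+xU}$ is a rearrangement of a triangular density with base $2x$. The decreasing rearrangement has the least mean, which is $2x/3$.

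If $x\ge1/2$, put $\tau=1-x$. Since $\psi$ has mean zero, the integrals of $\psi(\theta+a+b)$ over $(a,b)\in[0,x]^2$ and over $[x,1]^2$ agree. By the first case,
\[
 x^2\,\Exp\psi(\theta+xU)=\tau^2\,\Exp\psi(\theta+2x+\tau U)
 \ge-\tau^2\Big(\frac12-\frac{2\tau}3\Big)\ge-\frac23\tau^2x^2 ,
\]
where the last step follows from $(\tau-1/2)^2\ge0$.
\QED

Part (a) with $k=n-1$ already shows that $\Lambda_n\ge n/2-1$ for all $n\ge3$. We now prove the sharp estimate.

\begin{theorem}\label{main}
For all large $n$, the system \overQ\ of the apex game with $n$ players has a solution for which every admissible multiplier is at least
$n/2+(\ln n)/\pi^2-O((\ln n)^{3/4})$. Consequently,
\[
 \Lambda_n=\frac n2+\frac{\ln n}{\pi^2}+O\big((\ln n)^{3/4}\big).
\]
\end{theorem}

\Proof
Apply Theorem~\ref{sawthm} with $L=\ln n-(C+1)\ln\ln n$. We obtain a sum $F(t)=\sum_{i=1}^m\psi(\theta_i-v_it)$ of size $m\le n/\ln n$. Put
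\[
 \lambda_0=\frac n2+\frac L{\pi^2}-5L^{3/4},\qquad k=n-m-30 .
\]
For large $n$, we have $k\le2\lambda_0$, and $k/\lambda_0\to2$. We divide the minor players into three groups.
\begin{enumerate}
\item There are $m$ players with weights $w_i\in[v_i,v_i+1/\lambda_0)$, chosen so that $\lambda_0w_i\equiv\theta_i\pmod1$.
\item There are $k$ players with weights $1+u_i/\lambda_0$, where the $u_i$ come from Lemma~\ref{background}(b).
\item There are $29$ players with the weights of Lemma~\ref{background}(a).
\end{enumerate}
Let $0<\lambda\le\lambda_0$ and $t=\lambda_0-\lambda$, and let $\Sigma_j\ge0$ be the sum of $\fr{\lambda w_i}$ over group $j$. We claim that $\Sigma_1+\Sigma_2+\Sigma_3\ge\lambda$.

If $\lambda\le14$, then $\Sigma_3\ge\lambda$. If $14\le\lambda\le\lambda_0/2$, then Lemma~\ref{background}(b) with $\theta=\lambda$ and $x=\lambda/\lambda_0$ gives $\Sigma_2\ge1.3\lambda-4\ge\lambda$.

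In the remaining range $0\le t\le\lambda_0/2$, inequality~(\ref{onesided}) and Lemma~\ref{background}(b) give
\[
 \Sigma_1\ge\frac m2+F(t)-\frac{mt}{\lambda_0},\qquad
 \Sigma_2\ge\frac k2-\frac{4t^2}{3\lambda_0}-4 .
\]
If $t\ge\delta\lambda_0/2$, then $\Sigma_2\ge k/2-2t/3-4\ge\lambda_0-t$, because $\lambda_0-k/2+4=O(n/\ln n)=o(\delta\lambda_0)$. If $t\le\delta\lambda_0/2$, we use $m/\lambda_0\le\delta/3$ and obtain
\[
 \Sigma_1+\Sigma_2\ge\frac n2-19+F(t)-\delta t
 \ge\frac n2-19+\frac L{\pi^2}-4L^{3/4}-t\ge\lambda_0-t .
\]
This proves the claim. By Lemma~\ref{necessary}, no multiplier in $(0,\lambda_0]$ is admissible. The matching upper bound on $\Lambda_n$ is Theorem~\ref{upperthm}.
\QED

\section{Least Solutions of the Linear Relaxation}\label{least}

The solution in Theorem~\ref{main} was chosen adversarially. In this section, we show that the leading term $n/2$ remains when the best solution of \overQ\ is used. A solution is {\em least} if it is componentwise at most every other solution. Such a solution is basic, and it is the unique minimizer of every linear objective with positive coefficients.

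\begin{theorem}\label{leastthm}
For all large $n$, there is a weighted simple game with $n$ players such that
\begin{description}
\item[(a)] \overQ\ has a least solution $(q;\vw)$,
\item[(b)] every admissible multiplier for $(q;\vw)$ is at least $n/2-O(\sqrt n\ln n)$, and
\item[(c)] the game has an integer-weight representation that is componentwise at most $\frac32(q;\vw)$.
\end{description}
\end{theorem}

\Proof
First, we introduce a set $A$ of light players. Put $\ell=\lceil\log_2n\rceil$ and $y_j=2+2^{-j}$. Let $x_1,\ldots,x_d$ be a list containing each of $1,2,y_0,y_1,\ldots,y_{2\ell}$ exactly $100\ell$ times, so that $d=O((\ln n)^2)$. Define
\[
 B_1=1,\qquad B_{a+1}=3B_a+x_a,\qquad B=B_{d+1}\le6^d .
\]
The set $A$ consists of $d$ pairs $a^-,a^+$, with weights $B_a$ and $B_a+x_a$. The union $A_a$ of the pairs before pair $a$ has weight $B_a-1$, and $w(A)=B-1$.

The {\em profile} of $T\subseteq A$ records how many players $T$ contains from each pair. If two profiles differ, then the set with more players in the last pair where they differ is heavier by at least $1$. Call $T$ {\em isolated} if no subset of $A$ has weight strictly between $w(T)$ and $w(T)+1$. To check this, it suffices to examine sets with the same profile. In particular, a set that is heaviest in its profile is isolated.

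For each index $a$, we choose one or two pairs $(U,V)$ of disjoint index sets as follows, using distinct indices of the indicated values.
\[
\begin{array}{c|l|l}
 x_a&(U,V)&\mbox{other indices}\\ \hline
 1&(\{a\},\emptyset)&\\
 2\mbox{ or }3&(\{a\},\{b\})&x_b=x_a-1\\
 y_j\ (j\ge1)&(\{a,c\},\{a'\})\mbox{ and }(\{a,a'\},\{b,c\})&
 x_{a'}=y_j,\ x_b=y_{j-1},\ x_c=1
\end{array}
\]
In each case $x(U)=x(V)+1$, and no subset of $U\cup V$ has an $x$-sum strictly between these two values. In the first two rows, this holds by integrality. For $(\{a,c\},\{a'\})$, a subset has sum at most $x(V)$ if it has at most one element, and at least $x(U)$ otherwise. For $(\{a,a'\},\{b,c\})$, a subset has sum at most $x(V)$ if it contains at most one of $a,a',b$, and at least $x(U)$ otherwise. It follows that
\[
 T=\{i^-\mid i\in U\}\cup\{i^+\mid i\in V\}
\]
is isolated. Its {\em partner} $T'$, obtained by exchanging $U$ and $V$, has weight $w(T)+1$. Likewise, $A_a$ is isolated and has the partner $\{a^-\}$, of weight $w(A_a)+1$.

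List these at most $3d$ isolated sets. Extend the list to length $n-2d-3$ by $k\ge n-5d-3$ independent random sets. A random set takes from each pair, independently and uniformly, one of $\emptyset$, $\{a^+\}$ and $\{a^-,a^+\}$. It is heaviest in its profile, and hence isolated.

Next, we introduce the heavy players: two players $z,z'$ of weight $B$, and one player $h_T$ of weight $B+1+w(T)$ for each entry $T$ of the list. Let $N'$ be the set of the $n-1$ light and heavy players. Put $q=w(N')-(2B-1)$, add a player $o$ of weight $q-1$, and consider the game represented by $(q;\vw)$.

No subset of $N'$ has weight in $(2B-1,2B)$. Indeed, a set with two heavy players has weight at least $2B$, and a subset of $A\cup\{z\}$ or $A\cup\{z'\}$ has weight at most $2B-1$. Every other set has the form $\{h_T\}\cup(A\setminus T'')$ and weight $2B+w(T)-w(T'')$, where $T$ is isolated. Taking complements, we see that no subset of $N'$ has weight in $(q-1,q)$. The same is clear for coalitions containing $o$. Thus $(q;\vw)$ solves \overQ. There are no null players, because $\{o\}$ and $\{1^-\}$ lose and all pairs $\{o,i\}$ win. We record two coalitions:
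\[
 S_0=N'\setminus\{z,z'\},\quad w(S_0)=q-1;\qquad
 S_1=N'\setminus(A\cup\{z\}),\quad w(S_1)=q .
\]

\smallskip\noindent
Proof of (a).
Let $(\tilde q;\tilde\vw)$ be any solution of \overQ. If $X,X'\subseteq N'$ have $w(X)=2B-1$ and $w(X')=2B$, then $N'\setminus X$ wins and $N'\setminus X'$ loses, so
\begin{equation}\label{tight}
 \tilde w(X')\ge\tilde w(X)+1 .
\end{equation}
For a listed set $T$ with partner $T'$, take $X'=\{h_T\}\cup(A\setminus T)$ and $X=\{h_T\}\cup(A\setminus T')$. This gives $\tilde w(T')\ge\tilde w(T)+1$. With $\tilde x_a=\tilde w_{a^+}-\tilde w_{a^-}$, we thus have $\tilde x(U)\ge\tilde x(V)+1$ for all chosen pairs $(U,V)$. The two inequalities from the last row of the table add up to $2\tilde x_a\ge\tilde x_b+2$. Induction along the values $1,2,y_0,y_1,\ldots$ now shows that $\tilde x_a\ge x_a$ for all $a$. Since $\tilde w_{a^-}\ge\tilde w(A_a)+1$, induction on $a$ gives $\tilde w_i\ge w_i$ for all $i\in A$.

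Inequality~(\ref{tight}) with $X'=\{z,z'\}$ and $X=A\cup\{z'\}$ gives $\tilde w_z\ge B$, and similarly $\tilde w_{z'}\ge B$. With $X'=\{h_T\}\cup(A\setminus T)$ and $X=A\cup\{z\}$, it gives $\tilde w_{h_T}\ge\tilde w_z+\tilde w(T)+1\ge w_{h_T}$. Finally,
\[
 \tilde q\ge\tilde w(S_0)+1\ge q,\qquad
 \tilde w_o\ge\tilde q-\tilde w_{1^-}\ge\tilde w(S_0\setminus\{1^-\})+1\ge q-1 .
\]

\smallskip\noindent
Proof of (b).
Let $H=B+1+w(T)$ for a random set $T$, and write $\|\cdot\|$ for the distance to the nearest integer. For $1\le\xi\le n^2/2$, there is $j\le2\ell$ with $1/4<\xi2^{-j}\le1/2$. Thus $\|2\xi\|\ge1/8$ or $\|y_j\xi\|\ge1/8$, so at least $100\ell$ indices $a$ satisfy $\|\xi x_a\|\ge1/8$.

Pair $a$ contributes $0$, $B_a+x_a$ or $2B_a+x_a$ to $H$. If $\|\xi x_a\|\ge1/8$, then $\|\xi(B_a+x_a)\|\ge1/16$ or $\|\xi B_a\|\ge1/16$. The corresponding factor of $\Exp e^{2\pi\ii\xi H}$ then has modulus at most $(1+2\cos(\pi/16))/3<0.99$. Therefore
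\[
 |\Exp e^{2\pi\ii\xi H}|\le0.99^{100\ell}\le1/n\qquad(1\le\xi\le n^2/2).
\]
The Erd\H{o}s--Tur\'an inequality~\cite[Chapter~1]{Montgomery} bounds the distance between the distribution function of $\fr{\lambda H}$ and the uniform one by
$O(1/n+\sum_{j=1}^n|\Exp e^{2\pi\ii j\lambda H}|/j)$.
Hence $\Exp\fr{\lambda H}\ge1/2-O((\ln n)/n)$ for $1\le\lambda\le n/2$.

Let $H_1,\ldots,H_k\le2B$ be the weights of the random heavy players. The interval $[1,n/2]$ contains $e^{O((\ln n)^2)}$ multiples of $1/(2n\lceil B\rceil)$. By Hoeffding's inequality and a union bound, we can fix the random sets so that
\[
 \sum_{i=1}^k\fr{\lambda H_i}\ge\frac n2-O(\sqrt n\ln n)
\]
at all these multiples. For any other $\lambda\in[1,n/2]$, compare with the next multiple above it; by~(\ref{onesided}), the sum is smaller by at most $1$.

An admissible multiplier is at least $1$, since the player $1^-$ has weight $1$ and is not null. The coalition $S_1$ contains all the random heavy players, so (b) follows from Lemma~\ref{necessary}.

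\smallskip\noindent
Proof of (c).
Replace each $x_a$ by $\lceil x_a\rceil\le\frac32x_a$, keep the list of sets, and recompute the weights and the quota by the same formulas. They become integers. Each of them, including $w_o=w(S_0)$ and $q=w(S_1)$, is a non-negative combination of $1,x_1,\ldots,x_d$, so it grows by a factor of at most $3/2$.

By the case distinction above, the game is determined by which inequalities $w(T'')\le w(T)$ hold, where $T$ is listed and $T''\subseteq A$. The replacement does not affect these inequalities when the profiles differ, or when $T$ is heaviest in its profile. It remains to consider sets $T$ from the table. The values in its first two rows are unchanged. For the last row, our descriptions of the subsets with sum at most $x(V)$ remain valid when all $y_j$ equal $3$. Hence the game is unchanged.
\QED

\section{Conclusion}

We determined the first two terms of the worst-case multiplier in the rounding method of Kawana and Matsui. Their coefficient $2-\sqrt2$ can be lowered to $1/2$ and no further, and an additional term $(1+o(1))(\ln n)/\pi^2$ is necessary and sufficient. For rational input, a multiplier within this bound can be computed in deterministic polynomial time. The second-order estimate is asymptotic, and we did not optimize its error term. The simpler bound $\Lambda_n\ge n/2-1$ holds for every $n\ge3$.

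We also showed that the leading term is unchanged for least solutions of \overQ. For the games of Theorem~\ref{leastthm}, every weight obtained by scaling the least solution and rounding down is at least $(1/3-o(1))n$ times the corresponding weight in another integer-weight representation. The second-order term for least solutions remains open; our bounds place it between $-O(\sqrt n\ln n)$ and $O(\ln n)$.

Lastly, the constant $1/2$ is specific to the rounding rule. If the weights are rounded to the nearest integer and the quota is chosen afterwards, then $\lambda>\sum_i\|\lambda w_i\|$ is sufficient. Averaging with Lemma~\ref{kernel} gives such a multiplier of size at most $n/4+O(\ln n)$. We do not know the optimal constant for that variant.

\end{document}
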